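\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cost Representations and the Number of Coalitions that Approximately Determine the Shapley Value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose $n$ players share facilities with non-negative costs, and all that is known is the cost of each coalition in a family fixed in advance. We show that the smallest family which always determines every player's Shapley value within a factor $1+\eps$ has size of exact order $n^{2}\log n/\eps+n^{2}/\eps^{2}$, for $n^{-1/2}\leq\eps\leq1$. This order is attained by a semi-algebra. On it the equitable solution is nearly invariant across non-negative representations, with no restriction on who uses which facility.

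We also consider rules that divide each facility's cost among its users and are exactly invariant across representations. If such a rule may misallocate a fixed fraction $\eps\in(0,1/2)$ of each cost, relative to equal division, the number of coalitions it needs is of exact order $n\log^{2}n$.

\textbf{JEL Classification:} C71, D61, D63
\end{abstract}

\section{Introduction}

Take a set $N$ of $n$ players who share some facilities. Each facility has a fixed cost, and a coalition on its own must pay for every facility that any of its members uses. The \emph{equitable solution} divides the cost of each facility equally among its users. Dubey \cite{Dubey} showed that every cooperative game can be represented in this way, if costs of either sign are allowed, and that the equitable solution of every representation is the Shapley value of the game.

He then applied the idea to games given only on a family $\cC$ of coalitions. When $\cC$ has ``full span'', for instance when it is a semi-algebra, the equitable solution is again the same in all representations. But this rests on a \emph{measurability} condition: the set of users of each facility must itself belong to $\cC$. The condition is a strong one. Which coalitions can form, or have had their costs assessed, is one matter; who happens to use a given runway is another. If the true facilities are not measurable, the solution computed from $\cC$ may be far from the true equitable solution. And without the condition, invariance fails \cite[Comment 2]{Dubey}.

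So a basic question is left open. Can the game on a small family of coalitions reveal the equitable solution of the \emph{true} facilities, whatever they are? It cannot do so exactly, nor even roughly if costs may have either sign (Remark \ref{exact}). For non-negative costs and approximate answers it can, and we find how large the family must be.

\bigskip

\textbf{MAIN RESULT: Let $n^{-1/2}\leq\eps\leq1$. Require of $\cC$ that any two non-negative representations of the same game on $\cC$, measurable or not, give each player the same equitable share up to a factor $1+\eps$. The least possible size of $\cC$ is, within absolute constant factors,}
\[
\frac{n^{2}\log n}{\eps}+\frac{n^{2}}{\eps^{2}},
\]
\textbf{and this order is attained by a semi-algebra.}

\bigskip

The lower bound exhibits two assignments of facilities which $\cC$ cannot tell apart. It therefore applies to every method, linear or not, of estimating the Shapley value from the costs of the coalitions in $\cC$. The two terms have different sources. The first arises because the coalitions needed for facilities with few users can be misled by facilities with many. The second arises because slight correlations among users can be hidden from every coalition in $\cC$ at once.

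The matter can also be put in terms of principles. Dubey's derivation uses three: only the users of a facility pay for it (decentralization); they pay equally (non-discrimination); and the allocation depends only on the game (Axiom I of Shapley \cite{Shapley}). Without measurability, the three are compatible only when $\cC$ contains all $2^{n}-1$ coalitions. Suppose we keep the first and third exactly, and relax the second by a fixed $\eps\leq1/3$. If each user must pay within a fraction $\eps$ of an equal share, the number of coalitions needed is of exact order $n^{2}\log n$. If we ask only that at most a fraction $\eps$ of each facility's cost be misallocated, it falls to exact order $n\log^{2}n$.

Sections \ref{games} and \ref{representations} set up the model, and Sections \ref{determining} and \ref{rules} state the results. Section \ref{examples} gives examples. Section \ref{concave} shows that concavity of the cost game is no substitute for representability. Comments and related work follow in Sections \ref{comments} and \ref{literature}, and the proofs are collected in Section \ref{proofs}. Definitions and results share a single numbering.

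\section{Games and Assignments\label{games}}

Let $n=|N|\geq2$, and let $\cN$ be the set of non-empty subsets of $N$. A \emph{game} on $\cC\subseteq\cN$ is a vector $v\in\R^{\cC}$, with the convention $v(\emptyset)=0$. The family $\cC$ is a \emph{semi-algebra} if it contains $N$ and the complement of each of its other members. Two sets \emph{meet} if they intersect, and otherwise \emph{miss} each other. We write $T\cup i$ and $T\setminus i$ for $T\cup\{i\}$ and $T\setminus\{i\}$. Logarithms are natural unless a base is shown, and $c,C$ denote positive absolute constants which may change from line to line. The \emph{Shapley value} of $v\in\R^{\cN}$ is
\begin{equation}
\varphi_{i}(v)=\frac{1}{n}\sum_{T\subseteq N\setminus i}\binom{n-1}{|T|}^{-1}\left[v(T\cup i)-v(T)\right]. \label{shapley}
\end{equation}

Facilities with the same users may be merged. So an \emph{assignment} is a vector $\gamma\in\R^{\cN}$, where $\gamma(K)$ is the total cost of the facilities whose user-set is $K$. We count costs as positive, reversing the sign convention of \cite{Dubey}.

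\begin{definition}
The game induced by $\gamma$ and the \emph{equitable solution} of $\gamma$ are
\[
v_{\gamma}(S)=\sum_{K\cap S\neq\emptyset}\gamma(K),\qquad\tau_{i}(\gamma)=\sum_{K\ni i}\frac{\gamma(K)}{|K|}.
\]
\end{definition}

\begin{fact}
\label{basis}(\cite[Theorems 9 and 10]{Dubey}) For any finite player set, $\gamma\mapsto v_{\gamma}$ is a linear bijection of $\R^{\cN}$, and $\tau(\gamma)=\varphi(v_{\gamma})$.
\end{fact}

\section{Cost Representations\label{representations}}

\begin{definition}
A \emph{cost representation} of $v\in\R^{\cC}$ is an assignment $\gamma\geq0$ such that $v_{\gamma}(S)=v(S)$ for all $S\in\cC$.
\end{definition}

User-sets are unrestricted here. Not every game has a cost representation, but one that arises from facilities with non-negative costs has at least the true one. The games $v_{\gamma}$ with $\gamma\geq0$ are also known as coverage functions.

\begin{remark}
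\label{exact}Suppose some coalition $S$ is not in $\cC$. Let $\delta$ be the assignment whose game is $1$ at $S$ and $0$ elsewhere. By (\ref{shapley}), $\tau_{i}(\delta)>0$ for $i\in S$. Hence the positive and negative parts of $\delta$ are cost representations of one game on $\cC$ with different equitable solutions. If negative costs are allowed, adding multiples of $\delta$ to an assignment makes $\tau_{i}$ arbitrary without changing the game on $\cC$.
\end{remark}

\section{Determining Families of Coalitions\label{determining}}

\begin{definition}
$\cC$ is \emph{$\eps$-determining} if $\tau_{i}(\gamma)\leq(1+\eps)\tau_{i}(\gamma')$ for all $i\in N$, whenever $\gamma$ and $\gamma'$ are cost representations of the same game on $\cC$.
\end{definition}

On such a family one may pick any cost representation and split its costs equally. Every player then pays his true Shapley value, up to a factor $1+\eps$. Put
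\[
B(n,\eps)=\frac{n^{2}\log n}{\eps}+\frac{n^{2}}{\eps^{2}}.
\]

\begin{theorem}
(\textbf{Sufficiency})\label{sufficiency} For $0<\eps\leq1$ there is an $\eps$-determining semi-algebra $\cC$ with $|\cC|\leq C\,B(n,\eps)$. Moreover there is a linear map $\Phi:\R^{\cC}\rightarrow\R^{N}$ with $|\Phi_{i}(v)-\tau_{i}(\gamma)|\leq\frac{\eps}{3}\tau_{i}(\gamma)$ for all $i$, whenever $\gamma$ is a cost representation of $v$.
\end{theorem}

\begin{theorem}
(\textbf{Necessity})\label{necessity} For $n^{-1/2}\leq\eps\leq1$, every $\eps$-determining family $\cC$ has $|\cC|\geq c\,B(n,\eps)$.
\end{theorem}

These theorems concern a family chosen before the game is seen. One might instead examine coalitions one by one, choosing each in the light of the costs found so far. For fixed $\eps\leq1/2$, and with a guaranteed answer, this can save at most a factor of order $\log n$.

\begin{theorem}
(\textbf{Tailored Families})\label{tailored} For $n\geq10$ there is a single assignment $\gamma\geq0$ with the following property. For every $\cC$ with $|\cC|\leq n^{2}/100$, the restriction of $v_{\gamma}$ to $\cC$ has a cost representation $\gamma'$ with $\tau_{i}(\gamma)>\frac{3}{2}\tau_{i}(\gamma')$ for some $i$.
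\end{theorem}

\begin{proof}[Proofs]
See Section \ref{proofs}.
\end{proof}

\section{Sharing Rules and Axiom I\label{rules}}

\begin{definition}
A \emph{sharing rule} $\sigma$ specifies, for each $K\in\cN$, a vector $\sigma(K)\in\R^{N}$ which vanishes outside $K$ and whose coordinates sum to $1$. It allocates $\sum_{K}\gamma(K)\sigma(K)$ in the assignment $\gamma$. It \emph{satisfies Axiom I on $\cC$} if any two assignments that induce the same game on $\cC$ receive the same allocation.
\end{definition}

Given a list of orders of the players, let $\sigma_{i}(K)$ be the fraction of them in which $i$ is the first member of $K$. We call this an \emph{order rule}. It charges $i$ the average of $v_{\gamma}(P\cup i)-v_{\gamma}(P)$, where $P$ is the set of his predecessors. So it satisfies Axiom I on any family that contains the non-empty initial segments of the orders. When $\gamma\geq0$ it never charges a coalition $S\in\cN$ more than $v_{\gamma}(S)$, so its allocation is in the core of the full game.

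\begin{definition}
A sharing rule is \emph{individually $\eps$-equitable} if, for all $K$ and $i\in K$,
\[
\left\vert \sigma_{i}(K)-\frac{1}{|K|}\right\vert \leq\frac{\eps}{|K|}.
\]
It is \emph{$\eps$-equitable in the aggregate} if, for all $K$,
\[
\frac{1}{2}\sum_{i\in K}\left\vert \sigma_{i}(K)-\frac{1}{|K|}\right\vert \leq\eps.
\]
\end{definition}

The last expression is the fraction of the cost that would have to change hands to restore equal division.

\begin{theorem}
(\textbf{Individual Equity})\label{individual} Let $0<\eps\leq1/3$.

(i) Some individually $\eps$-equitable order rule satisfies Axiom I on a semi-algebra with at most $C\eps^{-2}n^{2}\log n$ members.

(ii) If an individually $\eps$-equitable sharing rule satisfies Axiom I on $\cC$, then $|\cC|\geq c\,n^{2}\log n$.
\end{theorem}

\begin{theorem}
(\textbf{Aggregate Equity})\label{aggregate} Let $0<\eps<1/2$.

(i) Some order rule is $\eps$-equitable in the aggregate and satisfies Axiom I on a semi-algebra with at most $C\eps^{-2}\log(1/\eps)\,n\log^{2}n$ members.

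(ii) If a sharing rule is $\eps$-equitable in the aggregate and satisfies Axiom I on $\cC$, then $|\cC|\geq c_{\eps}\,n\log^{2}n$, where $c_{\eps}>0$ depends only on $\eps$.
\end{theorem}

\begin{proof}[Proofs]
See Section \ref{proofs}.
\end{proof}

By the triangle inequality, any two cost representations of a game $v$ on the semi-algebra of Theorem \ref{aggregate}(i) satisfy $\frac{1}{2}\sum_{i}|\tau_{i}(\gamma)-\tau_{i}(\gamma')|\leq2\eps\,v(N)$.

\section{Examples\label{examples}}

\subsection{Example 1 (What Measurability Leaves Out)}

Let $\cC=\{\{1\},\{2,3\},\{1,2,3\}\}$, and let $v=1$ on each of these coalitions. The measurable representation has one facility of cost $1$, used by everybody, and yields $(1/3,1/3,1/3)$. But a single facility used by $\{1,2\}$ induces the same game on $\cC$, and so does one used by $\{1,3\}$. Player 2's true share could be $1/2$, or it could be $0$. This semi-algebra is not $\eps$-determining for any $\eps$.

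\subsection{Example 2 (Dyadic Orders)\label{dyadic}}

Let $n=2^{h}$ and seat the players in a row. Halve the row repeatedly, and call the resulting intervals \emph{blocks}; these include the whole row and the single seats. The two halves of a block are \emph{twins}. Each seat defines an order as follows. Begin with that seat, and whenever the seats listed so far form a proper block, continue with its twin from left to right. For $n=4$ the orders are
\[
1234,\qquad2134,\qquad3412,\qquad4312.
\]
An initial segment is either the whole row, or a block together with a proper (possibly empty) left part of its twin. Each of the $h$ sizes of proper blocks accounts for at most $n$ segments. So the $n$ orders together have at most $nh+1$ initial segments.

One seating is not equitable: with $n=4$, the users $\{1,2,3\}$ pay $(1/4,1/4,1/2)$. The rules of Theorems \ref{individual} and \ref{aggregate} average over several seatings.

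\section{Concave Costs?\label{concave}}

Call $v\in\R^{\cN}$ a \emph{concave cost game} if each marginal cost $v(S\cup j)-v(S)$ is non-negative and non-increasing in $S\subseteq N\setminus j$. Every $v_{\gamma}$ with $\gamma\geq0$ is of this kind, and one may wonder whether this property alone explains Theorem \ref{sufficiency}. It does not.

\begin{theorem}
\label{concavethm}Let $\cC\subseteq\cN$, $i\in N$ and $b=\log_{2}(|\cC|+1)+3$. There are concave cost games $v,v'$ which agree on $\cC$ and have $\varphi_{i}(v)\leq b/n$ and $\varphi_{i}(v')\geq1-b/n$.
\end{theorem}

\begin{proof}
See Section \ref{proofs}.
\end{proof}

Thus exponentially many coalitions are needed to determine even one player's value within a constant factor in all concave cost games.

\section{Comments\label{comments}}

(1) \textbf{(Positive Games)} The dual of $v_{\gamma}$ is $v_{\gamma}(N)-v_{\gamma}(N\setminus S)=\sum_{K\subseteq S}\gamma(K)$. It has the same Shapley value, and its Harsanyi dividends are the $\gamma(K)$. Knowing the dual on a family that contains $N$ amounts to knowing $v_{\gamma}$ on $N$ and on the complements of the other members. So Theorems \ref{sufficiency} and \ref{necessity} also hold with cost representations replaced by extensions that have non-negative dividends.

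(2) \textbf{(The Constructions)} The families are obtained by random choice, once for all games. We give no explicit families, and have not tried to optimize constants.

(3) \textbf{(What Remains Open)} We do not know the least size of an $\eps$-determining family when $\eps$ is much smaller than $n^{-1/2}$, nor whether choosing coalitions sequentially really saves the factor $\log n$. Theorems \ref{individual} and \ref{aggregate} are shown to be sharp in $n$ only. Theorem \ref{aggregate}(ii), unlike Theorem \ref{necessity}, concerns sharing rules and not arbitrary methods of estimation.

\section{Related Literature\label{literature}}

The model and the question of invariance come from \cite{Dubey}. Values of partially defined games go back at least to Willson \cite{Willson}. The set of Shapley values compatible with partial data has been studied for particular families. \v{C}ern\'{y} \cite{Cerny} treats the singletons together with $N$, building on \cite{Masuya}, and \v{C}ern\'{y} and Grabisch \cite{CG} treat the coalitions that contain a given player. For coverage functions, \cite{Teams} finds the exact range of a share given average marginal costs at a few coalition sizes. The choice of which coalitions to reveal is studied in \cite{Uradnik}, and \cite{UM} counts the coalitions needed for exact values when interactions have bounded order.

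The closest upper bound we know is implicit in Broder, Charikar, Frieze and Mitzenmacher \cite{BCFM}. An individually $\eps$-equitable order rule is what they call an approximately min-wise independent family. They show that $O(n^{2}/\eps^{2})$ orders suffice, which gives $O(n^{3}/\eps^{2})$ coalitions. Their lower bounds, and those of \cite{AIN}, count orders and do not cover arbitrary families of coalitions. Random sampling approximates the value of any one monotone convex game with high probability \cite{LSWW}, whereas our families work for all cost representations at once. The paper \cite{LSWW} also has an impossibility result for deterministic methods, in the spirit of Theorem \ref{concavethm}. Uniformly random coalitions are known to be inadequate for coverage functions \cite{BSV}.

Several devices in the proofs are borrowed. The forest argument of Lemma \ref{forest} is that of Bondy \cite{Bondy}. Random-order values, and the reduction of a linear rule to marginal costs, are due to Weber \cite{Weber}. Enlarging a set without changing the outcome of any test is standard in group testing; see \cite{AFM,BH} for lower bounds on estimating the size of a set. Taking signs of correlated Gaussian variables is familiar from \cite{GW}, and we differentiate with respect to the correlations as in Plackett \cite{Plackett}.

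\section{Proofs\label{proofs}}

We repeatedly use the following bounds. If $L$ is a uniformly random $k$-subset of a set of size $r$, and $R$ is a fixed subset of that set, then
\begin{equation}
1-k|R|/r\leq\Pr(L\text{ misses }R)\leq e^{-k|R|/r}. \label{miss}
\end{equation}

\subsection{Proof of Theorem \ref{sufficiency}}

Let $A\geq72$ be an absolute constant, to be fixed below. Put $m_{0}=1$ and
\[
m_{t}=\left\lceil \frac{An}{\eps t}+\frac{An}{\eps^{2}t^{3/2}}\right\rceil \qquad(1\leq t\leq n).
\]
For $0\leq t\leq n$ and $1\leq j\leq m_{t}$, draw independent uniform $t$-subsets $T_{tj}$ of $N$. For $L\subseteq N$ define
\[
F(L)=\sum_{t=0}^{n}\frac{1}{m_{t}}\sum_{j=1}^{m_{t}}\one[T_{tj}\text{ misses }L].
\]
We claim that, with positive probability,
\begin{equation}
\left\vert F(L)-\frac{n+1}{|L|+1}\right\vert \leq\frac{\eps}{3}\cdot\frac{n+1}{|L|+1}\quad\text{for all }L\subseteq N. \label{uniform}
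\end{equation}
This is trivial for $L=\emptyset$. Let $\ell=|L|\geq1$ and $x=n/\ell$, and let $q_{t}\leq e^{-t/x}$ be the probability that $T_{t1}$ misses $L$. Then $\E F(L)=\sum_{t}q_{t}$ is the expected position of the first member of $L$ in a random order, which is $(n+1)/(\ell+1)\geq x/2$. It therefore suffices that $F(L)$ be within $\eps x/6$ of its mean.

A Bernoulli variable $\xi$ with mean $q$ satisfies $\log\E e^{s(\xi-q)}\leq q(e^{s}-1-s)\leq\frac{1}{2}qs^{2}e^{|s|}$. Take $\lambda=36n/(\eps x^{3/2})$. The first term in $m_{t}$ gives $\lambda/m_{t}\leq t/(2x)$ for $t\geq1$. Using this, and then the second term,
\[
\log\E e^{\pm\lambda(F(L)-\E F(L))}\leq\frac{\lambda^{2}}{2}\sum_{t=1}^{n}\frac{e^{-t/(2x)}}{m_{t}}\leq\frac{36^{2}n}{2Ax^{3}}\sum_{t\geq1}t^{3/2}e^{-t/(2x)}.
\]
The last sum is at most $Cx^{5/2}$. Fix $A$ so large that the right side is at most $n/\sqrt{x}=\sqrt{n\ell}$. Since $\lambda\eps x/6=6\sqrt{n\ell}$, Markov's inequality bounds the probability of failure at $L$ by $2e^{-5\sqrt{n\ell}}$. There are at most $(ex)^{\ell}\leq e^{2\sqrt{n\ell}}$ sets of size $\ell$. So the total probability of failure is at most $2ne^{-3\sqrt{n}}<1$, as claimed.

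Fix sets satisfying (\ref{uniform}), and put
\[
\Phi_{i}(v)=\frac{1}{n+1}\sum_{t,j}\frac{v(T_{tj}\cup i)-v(T_{tj}\setminus i)}{m_{t}}.
\]
Then $\Phi_{i}(v_{\gamma})=\sum_{K\ni i}\gamma(K)F(K\setminus i)/(n+1)$. For $\gamma\geq0$ this is within $\frac{\eps}{3}\tau_{i}(\gamma)$ of $\tau_{i}(\gamma)$. Let $\cC$ be the smallest semi-algebra containing the coalitions that appear in $\Phi$. It has at most $2(n+1)\sum_{t}m_{t}\leq C\,B(n,\eps)$ members. It is $\eps$-determining because $(1+\eps/3)/(1-\eps/3)\leq1+\eps$. \rule{0.5em}{0.5em}

\subsection{Two Lemmas}

For a family $\cC$ and a player $i$, let
\[
\cD_{i}=\{T\subseteq N\setminus i:\ T\in\cC\cup\{\emptyset\}\text{ and }T\cup i\in\cC\}.
\]
These are the sets at which $i$'s marginal cost is known. One coalition can serve many players in this way, and the first lemma limits the resulting economy. Fix a partition $N=I\cup J$ with $|I|=\lfloor n/2\rfloor$, and write
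\[
r=|J|,\qquad\cR_{i}=\{T\cap J:T\in\cD_{i}\},\qquad u_{k}(R)=k|R|/r.
\]

\begin{lemma}
\label{forest}$\sum_{i\in I}|\cR_{i}|\leq|\cC|$.
\end{lemma}

\begin{proof}
For each $i\in I$ and $R\in\cR_{i}$, choose one $T\in\cD_{i}$ with $T\cap J=R$, and join $T$ to $T\cup i$ by an edge labelled $i$. This gives $\sum_{i\in I}|\cR_{i}|$ distinct edges on the vertex set $\cC\cup\{\emptyset\}$. Along a cycle the intersection with $J$ would be constant, so no label could occur twice. But every label must occur an even number of times on a cycle. Hence the graph is a forest on $|\cC|+1$ vertices.
\end{proof}

\begin{lemma}
\label{transfer}Let $\cC$ be $\eps$-determining and $i\in N$. Let $\mu,\mu'$ be non-negative weights on the subsets $L$ of $N\setminus i$, with equal totals. Suppose that, for each $T\in\cD_{i}$, they give equal weight to $\{L:L\text{ misses }T\}$. Then
\[
\sum_{L}\frac{\mu(L)}{1+|L|}\leq(1+\eps)\sum_{L}\frac{\mu'(L)}{1+|L|}.
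\]
\end{lemma}

\begin{proof}
Let $\alpha$ and $\alpha'$ be the assignments that put costs $\mu(L)$ and $\mu'(L)$ on the user-sets $L\cup i$. The game $\delta=v_{\alpha}-v_{\alpha'}$ vanishes on $\cD_{i}$ and on all coalitions containing $i$. Define a game $y$ on the player set $N\setminus i$ by $y(T)=\delta(T)$ for $T\in\cC$, and $y(T)=0$ otherwise.

We have $y(S\setminus i)=\delta(S)$ for every $S\in\cC$. This is clear if $i\notin S$. If $i\in S$, then $S\setminus i$ is either outside $\cC$ or in $\cD_{i}$, and both sides are zero.

By Fact \ref{basis}, $y$ is induced by $\beta'-\beta$ for some non-negative assignments $\beta,\beta'$ whose user-sets exclude $i$. So $\alpha+\beta$ and $\alpha'+\beta'$ are cost representations of the same game on $\cC$. The two sums in the lemma are $i$'s equitable shares in them.
\end{proof}

\subsection{Proof of Theorem \ref{necessity}}

Let $\cC$ be $\eps$-determining. Then $\cC$ is non-empty. Since $B(n,\eps)$ is bounded when $n$ is bounded and $\eps\geq n^{-1/2}$, we may assume that $n$ exceeds any given absolute constant. We prove two bounds:
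\begin{align}
|\cC| & \geq c\min\{n^{5/2},\ n^{2}\log n/\eps\}, \label{first}\\
|\cC| & >10^{-8}n^{2}/\eps^{2}\quad\text{if }n^{-1/2}\leq\eps\leq10^{-4}. \label{second}
\end{align}
These suffice. If $\eps\leq\min\{10^{-4},1/\log n\}$, then $B(n,\eps)\leq2n^{2}/\eps^{2}$ and (\ref{second}) applies. Otherwise $1/\eps\leq C\log n$, so $B(n,\eps)$ is at most a constant times the minimum in (\ref{first}).

\medskip

\textbf{Proof of (\ref{first}).} We may suppose $|\cC|\leq|I|r^{3/2}$. By Lemma \ref{forest} there is $i\in I$ such that $\cR=\cR_{i}$ satisfies $|\cR|\leq|\cC|/|I|\leq r^{3/2}$. Below, $R$ ranges over $\cR$. For $U\subseteq J$ put
\[
g(U)=\frac{1}{1+r-|U|},\qquad w(U)=\sum_{R\subseteq U}|R|.
\]
We first show that
\begin{equation}
\sum_{R\subseteq U}|R|^{2}\leq\frac{r^{2}}{8}\quad\Longrightarrow\quad g(U)\leq\frac{10}{r}+\frac{8\eps\,w(U)}{r^{2}}. \label{peel}
\end{equation}
The idea is to imitate the facility used by $i$ and $J\setminus U$ with a short list of facilities, each having more than $r/2$ users.

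Remove elements from $U$ one at a time until at most $r/2$ remain. If the current set $V$ has more than $r/2$ elements, then
\[
\sum_{j\in V}\left[w(V)-w(V\setminus j)\right]=\sum_{R\subseteq V}|R|^{2}\leq\frac{r^{2}}{8},
\]
so we can choose a removal that lowers $w$ by at most $r/4$. Group the removals into consecutive batches, closing a batch as soon as it has lowered $w$ by at least $r/4$, or when the process ends. We obtain $U=U_{0}\supset U_{1}\supset\dots\supset U_{p}$ with
\[
|U_{p}|\leq r/2,\qquad w(U_{b-1})-w(U_{b})\leq r/2,\qquad p\leq1+4w(U)/r.
\]
Let $X_{b}$ be the union of those $R$ contained in $U_{b-1}$ but not in $U_{b}$, and let $Y_{b}=X_{b}\cap U_{b}$. Then $|X_{b}|\leq r/2$. A member of $\cR$ is contained in $X_{b}$ but not in $Y_{b}$ if and only if it is contained in $U_{b-1}$ but not in $U_{b}$. Summing over $b$, we see that each $R$ is contained in equally many sets of the two lists
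\[
(U,Y_{1},\dots,Y_{p})\quad\text{and}\quad(U_{p},X_{1},\dots,X_{p}).
\]
Let $\mu$ and $\mu'$ count, with multiplicity, the complements in $J$ of the sets in the first and second lists. A set $T\in\cD_{i}$ misses $J\setminus V$ exactly when $T\cap J\subseteq V$. So Lemma \ref{transfer} gives
\[
g(U)+\sum_{b}g(Y_{b})\leq(1+\eps)\Big(g(U_{p})+\sum_{b}g(X_{b})\Big).
\]
On sets of size at most $r/2$ we have $g\leq2/r$. Also $g(X_{b})-g(Y_{b})\leq4|X_{b}\setminus Y_{b}|/r^{2}$, and the sets $X_{b}\setminus Y_{b}\subseteq U_{b-1}\setminus U_{b}$ are disjoint. Hence $g(U)\leq6/r+2\eps(p+1)/r$, which yields (\ref{peel}).

Now let $k$ be a power of $2$ with $4r^{3/4}\leq k\leq r/40$, and let $U$ be the complement in $J$ of a uniform $k$-subset. By (\ref{miss}) and $u^{2}e^{-u}\leq1$,
\[
\E\sum_{R\subseteq U}|R|^{2}\leq|\cR|\frac{r^{2}}{k^{2}}\leq\frac{r^{2}}{16}.
\]
So the hypothesis of (\ref{peel}) holds with probability at least $1/2$. When it does, $w(U)\geq r^{2}/(32\eps k)$, because $g(U)-10/r\geq1/(4k)$. Taking expectations and using (\ref{miss}) again,
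\[
\sum_{R}u_{k}(R)e^{-u_{k}(R)}\geq\frac{k}{r}\,\E w(U)\geq\frac{r}{64\eps}.
\]
Sum over the admissible $k$, of which there are at least $c\log n$. Each $R$ contributes at most $2$ in all, since $ue^{-u}\leq2\int_{u/2}^{u}e^{-s}ds$. Thus $|\cR|\geq c\,n\log n/\eps$, and (\ref{first}) follows from $|\cC|\geq|I||\cR|$.

\medskip

\textbf{Proof of (\ref{second}).} Put $m=10^{-8}n^{2}/\eps^{2}$, so that $n^{2}\leq m\leq10^{-8}n^{3}$. Suppose $|\cC|\leq m$.

We begin by finding a player about whom $\cC$ says little. For $W\subseteq N$, call an ordered triple of distinct players \emph{covered} if it lies in some $S\in\cC$ with $S\subseteq W$. Let $W$ be a uniform subset of size $a=\lfloor n/2\rfloor$. A coalition of size $s$ lies in $W$ with probability at most $2^{-s}$, and $s(s-1)(s-2)2^{-s}\leq2$. So we can fix $W$ with at most $2m$ covered triples, and then $i\in W$ which comes first in at most $2m/a$ of them.

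Join $j,l\in W\setminus i$ if $(i,j,l)$ is covered. This graph has average degree at most $2m/(a(a-1))\leq10m/n^{2}$. Let $V$ be the set of vertices of degree at most $D=20m/n^{2}$. Then $|V|\geq(a-1)/2\geq(n-3)/4$, and $1\leq D\leq(|V|-1)/2$. Hence $V$ contains at least $|V|(|V|-1)/4\geq n^{2}/125$ unordered non-adjacent pairs.

Let $G$ be the adjacency matrix of the graph induced on $V$, and let $|G|$ be the positive semidefinite square root of $G^{2}$. Both $|G|+G$ and $|G|-G$ are positive semidefinite, and $|G|_{jj}\leq\sqrt{(G^{2})_{jj}}\leq\sqrt{D}$. Put $\theta=1/(2\sqrt{D})\leq1/2$. The matrices
\[
\tfrac{\theta}{2}(|G|+G)\qquad\text{and}\qquad\tfrac{\theta}{2}(|G|-G)+\theta\,\one\one^{\top}
\]
are positive semidefinite, with diagonal entries at most $3/4$. Raise all their diagonal entries to $1$, and call the resulting positive definite matrices $\Sigma_{0}$ and $\Sigma_{1}$. The difference $\Sigma_{1}-\Sigma_{0}$ equals $\theta$ at non-adjacent pairs of distinct vertices, and $0$ elsewhere.

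For $0\leq t\leq1$, let $(Z_{j})_{j\in V}$ be centered Gaussian with covariance $\Sigma_{t}=(1-t)\Sigma_{0}+t\Sigma_{1}$. Let $\mu_{t}$ be the law of
\[
L=\big(N\setminus(V\cup i)\big)\cup\{j\in V:Z_{j}>0\},
\]
and let $f(t)$ be the mean of $1/(1+|L|)$ under $\mu_{t}$. Note that $f(0)\leq2/n$.

Take $T\in\cD_{i}$. If $T\not\subseteq V$, then $L$ always meets $T$. If $T\subseteq V$, then $T\cup i$ is a member of $\cC$ inside $W$, so any two members of $T$ are adjacent, and the law of $(Z_{j})_{j\in T}$ does not depend on $t$. Lemma \ref{transfer} therefore applies to $\mu_{1}$ and $\mu_{0}$, and gives
\begin{equation}
f(1)-f(0)\leq\eps f(0)\leq2\eps/n. \label{gap}
\end{equation}

On the other hand, the derivative of a non-degenerate Gaussian density with respect to the covariance of coordinates $j\neq l$ equals its mixed derivative $\partial^{2}/\partial z_{j}\partial z_{l}$. Integrating this over the four quadrants of the $(z_{j},z_{l})$-plane gives
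\[
f'(t)=\sum_{\{j,l\}}\frac{\theta}{2\pi\sqrt{1-(\Sigma_{t})_{jl}^{2}}}\;\E\left[\frac{1}{y+1}-\frac{2}{y+2}+\frac{1}{y+3}\;\Big|\;Z_{j}=Z_{l}=0\right].
\]
Here the sum is over non-adjacent pairs, and $y=|L\setminus\{j,l\}|\leq n-3$. The quantity averaged equals $2/((y+1)(y+2)(y+3))\geq2/n^{3}$. So $f'(t)\geq\theta/(125\pi n)$, and (\ref{gap}) yields
\[
\eps\geq\frac{\theta}{250\pi}=\frac{n}{500\pi\sqrt{20m}}>\frac{10^{-4}n}{\sqrt{m}}=\eps,
\]
a contradiction. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{tailored}}

Let $N=\{1,\dots,n\}$ and $N_{i}=\{i,\dots,n\}$. Put $\gamma(K)=M^{\min K}$, where $M$ is sufficiently large in terms of $n$. Given $\cC$, let $\mathcal{T}_{i}=\{S\cap N_{i}:S\in\cC\cup\{\emptyset\}\}$. Let $\mathcal{B}_{i}$ consist of those $T\subseteq N_{i+1}$ for which both $T$ and $T\cup i$ are in $\mathcal{T}_{i}$. Since $|\mathcal{B}_{i}|=|\mathcal{T}_{i}|-|\mathcal{T}_{i+1}|$, some $i\leq\lceil n/2\rceil$ has $|\mathcal{B}_{i}|\leq n/50$. Fix it, and put $s=n-i$, so that $s\geq5$ and $s+1\geq n/2$.

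For $L\subseteq N_{i+1}$, let $\bar{L}\supseteq L$ be what remains of $N_{i+1}$ after deleting all members of $\mathcal{B}_{i}$ that miss $L$. For all $L$ simultaneously, move the cost $M^{i}$ from the user-set $L\cup i$ to $\bar{L}\cup i$. The resulting change $\delta(S)$ in the game depends only on $S\cap N_{i}$. It vanishes if this set contains $i$ or belongs to $\mathcal{B}_{i}$.

Define a game $y$ on the players $N_{i+1}$ by $y(T)=-\delta(T)$ for $T\in\mathcal{T}_{i}$, and $y(T)=0$ otherwise. As in Lemma \ref{transfer}, $y(S\cap N_{i+1})=-\delta(S)$ for all $S\in\cC$. Add the assignment on $N_{i+1}$ that induces $y$. Its entries are $O_{n}(M^{i})$, uniformly in $\cC$, and they are added to costs of at least $M^{i+1}$. So for large $M$ the result $\gamma'$ is non-negative, and $v_{\gamma'}=v_{\gamma}$ on $\cC$.

Let $L$ be a uniform subset of $N_{i+1}$. After division by $2^{s}M^{i}$, and up to errors $O_{n}(1/M)$, the shares $\tau_{i}(\gamma)$ and $\tau_{i}(\gamma')$ are the means of $1/(1+|L|)$ and $1/(1+|\bar{L}|)$. The first mean is $(2-2^{-s})/(s+1)\geq1.9/(s+1)$. For the second,
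\[
\E\frac{s+1}{1+|\bar{L}|}\leq1+\sum_{T\in\mathcal{B}_{i}}\E\frac{|T|\,\one[T\text{ misses }L]}{1+|L|}\leq1+\sum_{T\in\mathcal{B}_{i}}\frac{|T|\,2^{1-|T|}}{s-|T|+1}\leq1+\frac{3|\mathcal{B}_{i}|}{s+1}\leq1.12,
\]
where we used $(t+1)(s-t+1)\geq s+1$ and $t(t+1)2^{1-t}\leq3$ for integers $0\leq t\leq s$. Finally, $1.9/1.12>3/2$. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{individual}}

For (ii), the rule allocates between $(1-\eps)\tau_{i}(\gamma)$ and $(1+\eps)\tau_{i}(\gamma)$ to $i$ whenever $\gamma\geq0$. Since $(1+\eps)/(1-\eps)\leq2$, the family $\cC$ is $1$-determining, and Theorem \ref{necessity} applies.

For (i) we may assume $n=2^{h}$. Otherwise add fewer than $n$ fictitious players, and delete them from all orders at the end. Draw $d$ independent uniform seatings, and let $\sigma$ be the order rule of the resulting $dn$ dyadic orders (Section \ref{dyadic}). It satisfies Axiom I on a semi-algebra with at most $2d(nh+1)$ members.

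Fix $K$ with $|K|=k$, and consider one seating. For $i\in K$, let $Y_{i}$ be the fraction of its $n$ orders in which $i$ is the first member of $K$. The $Y_{i}$ are exchangeable and sum to $1$. Call a block \emph{vacant} if no member of $K$ sits in it.

An order that starts in a maximal vacant block $E$ lists all of $E$ first. Its first member of $K$ is then the leftmost one in the twin of $E$; say that $E$ \emph{belongs} to that player. Thus $nY_{i}$ is $1$ plus the total size of the blocks belonging to $i$. These are twins of blocks containing $i$, so their sizes are distinct powers of $2$. If $Y_{i}>1/n$, let $E_{i}$ be the largest of them. Then
\begin{equation}
Y_{i}\leq2|E_{i}|/n,\quad\text{and the blocks }E_{i}\text{ are vacant and pairwise disjoint.} \label{vacant}
\end{equation}

For $y\in\{1/2,1/4,\dots,1/n\}$, the twin of the block of $yn$ seats containing $i$ is vacant with probability at most $e^{-(k-1)y}\leq e^{1/2-ky}$, by (\ref{miss}). If $Y_{i}>2/k$, then $y=|E_{i}|/n$ exceeds $1/k$, and $kY_{i}/4\leq ky/2$. Hence
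\[
\E e^{kY_{i}/4}\leq e^{1/2}+\sum_{y>1/k}e^{1/2-ky/2}\leq e^{1/2}\Big(1+\sum_{j\geq0}e^{-2^{j-1}}\Big)<4.
\]
Since $\E[kY_{i}]=1$ and $e^{x}\leq1+x+x^{2}e^{|x|}$, it follows that $\E e^{s(kY_{i}-1)}\leq e^{Cs^{2}}$ for $|s|\leq1/8$. Now $\sigma_{i}(K)$ is the average of $d$ independent copies of $Y_{i}$. Markov's inequality, with $s=\pm c\eps$, gives $\Pr(|k\sigma_{i}(K)-1|>\eps)\leq2e^{-c\eps^{2}d}$. There are fewer than $n2^{n}$ pairs $(i,K)$, so $d=\lceil Cn/\eps^{2}\rceil$ suffices. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{aggregate}}

\textbf{Part (i).} Keep the construction and notation of the preceding proof, and put $\beta=2\log(8/\eps)>4$. Let $H$ be the sum of those $Y_{i}$ that exceed $2\beta/k$. We claim that
\begin{equation}
\E e^{kH/4}\leq e^{k\eps/8}. \label{heavy}
\end{equation}
If $\beta\geq k$, then $H=0$. Otherwise let $y$ be the integral power of $2$ in $(\beta/k,2\beta/k]$, so that $1/n<y\leq1$. Let $Q$ count the vacant blocks among the $1/y$ blocks of $yn$ seats. If $Y_{i}>2\beta/k$, then $E_{i}$ is a union of such blocks, so $H\leq2yQ$ by (\ref{vacant}). Any $t$ given blocks of this size are all vacant with probability at most $e^{-tky}$. Expanding the product over these blocks,
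\[
\E e^{kyQ/2}=\E\prod_{E}\big(1+(e^{ky/2}-1)\one[E\text{ vacant}]\big)\leq(1+e^{-ky/2})^{1/y}\leq\exp(ke^{-\beta/2}).
\]
This proves (\ref{heavy}).

Fix signs $s_{i}=\pm1$ for $i\in K$, with average $\bar{s}$, and put
\[
Z=\sum_{i\in K}s_{i}(Y_{i}-1/k)=\sum_{i\in K}Y_{i}(s_{i}-\bar{s}).
\]
Condition on the sorted values $y_{1},\dots,y_{k}$ of the $Y_{i}$. By exchangeability, $Z$ is then distributed as $\sum_{j}y_{j}(\xi_{j}-\bar{s})$, where $(\xi_{j})$ is a uniformly random rearrangement of the signs. Such a rearrangement is negatively associated \cite{JP}; in particular $\E\prod_{j}f_{j}(\xi_{j})\leq\prod_{j}\E f_{j}(\xi_{j})$ for non-negative increasing functions $f_{j}$.

For $\lambda>0$, the factor $\E e^{\lambda y_{j}(\xi_{j}-\bar{s})}$ is at most $e^{\lambda^{2}y_{j}^{2}/2}$ by Hoeffding's lemma, and trivially at most $e^{2\lambda y_{j}}$. Use the first bound when $y_{j}\leq2\beta/k$, and the second otherwise. For $\lambda\leq k/8$ we obtain
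\[
\E e^{\lambda Z}\leq e^{\lambda^{2}\beta/k}\,\E e^{2\lambda H}\leq e^{\lambda^{2}\beta/k+\lambda\eps},
\]
by (\ref{heavy}) and Jensen's inequality. Taking $\lambda=\eps k/(2\beta)$ and using the $d$ independent seatings,
\[
\Pr\Big(\sum_{i\in K}s_{i}\big(\sigma_{i}(K)-1/k\big)>2\eps\Big)\leq e^{-d\eps^{2}k/(4\beta)}.
\]
There are at most $(2n)^{k}$ choices of a $k$-set with signs. With $d=\lceil4\beta\eps^{-2}\log(6n)\rceil$, the probability that any choice fails is at most $\sum_{k\geq1}3^{-k}<1$. So for some seatings $\sigma$ is $\eps$-equitable in the aggregate, and $2d(nh+1)$ is within the stated bound.

\medskip

\textbf{Part (ii).} Let $\sigma$ be such a rule. Since $\cC$ cannot be empty, we may assume $n$ large in terms of $\eps$.

By Axiom I, $i$'s allocation is a linear functional of $\gamma$ which vanishes whenever $v_{\gamma}$ vanishes on $\cC$. Hence $\sigma_{i}(K)=\sum_{S}x_{S}\one[K\text{ meets }S]$, for some coefficients with $x_{S}=0$ when $S\notin\cC$. For $K\subseteq N\setminus i$ this reads
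\[
0=\sum_{\emptyset\neq T\subseteq N\setminus i}(x_{T}+x_{T\cup i})\one[K\text{ meets }T].
\]
Fact \ref{basis}, applied to $N\setminus i$, gives $x_{T}=-x_{T\cup i}$ for all these $T$. Therefore
\begin{equation}
\sigma_{i}(K)=\sum_{T\in\cD_{i}}x_{T\cup i}\one[K\text{ misses }T]\qquad\text{for }K\ni i. \label{marginal}
\end{equation}

Choose a positive integer $a$ with $\eta=a/(a+1)-2\eps>0$, and put $b=\lceil a/\eta\rceil$. Let $1\leq k\leq\sqrt{n}$ be a power of $2$, let $A\subseteq I$ have $ak$ members, and let $L$ be a uniform $k$-subset of $J$. Let $\bar{L}\supseteq L$ be what remains of $J$ after deleting all members of $\bigcup_{i\in A}\cR_{i}$ that miss $L$.

The sets $L$ and $\bar{L}$ miss the same members of each $\cR_{i}$, $i\in A$. By (\ref{marginal}), the group $A$ pays the same fraction at the user-sets $A\cup L$ and $A\cup\bar{L}$. Aggregate equity puts this fraction within $\eps$ of both $a/(a+1)$ and $ak/(ak+|\bar{L}|)$. So the latter is at least $\eta$, and $|\bar{L}|\leq bk$. Given $\bar{L}$, there are thus at most $\binom{bk}{k}$ possibilities for $L$. The entropy of $\bar{L}$ is therefore at least
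\[
\log\binom{r}{k}-\log\binom{bk}{k}\geq k\log\frac{r}{ebk}\geq\frac{k}{3}\log n.
\]

On the other hand, $\bar{L}$ is determined by the events ``$L$ misses $R$''. An event of probability $q$ has entropy at most $2\sqrt{q(1-q)}$. By (\ref{miss}), the event for $R$ has entropy at most $\omega(u_{k}(R))$, where $\omega(u)=2\min\{\sqrt{u},e^{-u/2}\}$. Subadditivity of entropy gives
\[
\sum_{i\in A}\sum_{R\in\cR_{i}}\omega(u_{k}(R))\geq\frac{k}{3}\log n.
\]
Averaging over all $A$ of size $ak$,
\[
\sum_{i\in I}\sum_{R\in\cR_{i}}\omega(u_{k}(R))\geq\frac{|I|\log n}{3a}.
\]
Now sum over $k$, which takes at least $\frac{1}{2}\log_{2}n$ values. For each $R$, the sum of $\omega(u_{k}(R))$ over powers of $2$ is at most an absolute constant. Hence $\sum_{i\in I}|\cR_{i}|\geq(c/a)\,n\log^{2}n$, and Lemma \ref{forest} completes the proof. \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \ref{concavethm}}

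For a non-increasing $\{0,1\}$-valued function $g$ on the subsets of $N\setminus i$, define
\[
v^{g}(S)=s(2n-s)+\one[i\in S]\,g(S\setminus i),\qquad\text{where }s=|S\setminus i|.
\]
The marginal cost of $i$ is $g$. That of any other player is $2n-2s-1\geq3$, plus a term in $\{-1,0\}$ which vanishes when $i\notin S$. It cannot rise when $i$ joins $S$, and it falls when anyone else joins. So $v^{g}$ is a concave cost game.

Call a set $S\setminus i$, with $S\in\cC$, \emph{small} if it has at most $(n-1)/2$ members, and \emph{large} otherwise. Let $g(T)=1$ exactly when $T$ is contained in a small set. Let $g'(T)=0$ exactly when $T$ contains a large set. Both functions are non-increasing, and both equal $1$ on small sets and $0$ on large ones. So $v^{g}$ and $v^{g'}$ agree on $\cC$.

A uniform $t$-subset of $N\setminus i$ lies in a given small set with probability at most $2^{-t}$. It contains a given large set with probability at most $2^{-(n-1-t)}$. Since $\sum_{t\geq0}\min\{1,|\cC|2^{-t}\}\leq b$, formula (\ref{shapley}) gives $\varphi_{i}(v^{g})\leq b/n$ and $\varphi_{i}(v^{g'})\geq1-b/n$. \rule{0.5em}{0.5em}

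\end{document}
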